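\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ocl}{\omega_{\rm cl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Disturbance-to-State Stabilization of Linear Hyperbolic Systems\\ by Filters with Growing Bandwidth}
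\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear hyperbolic balance laws with constant positive speeds, actuated at one boundary and measured at the other, with a measurement error that is only measurable and locally bounded. The controller is a first-order filter of bandwidth $\alpha_0e^{\kappa t}$ followed by a gain $K$, so that solutions remain in $\cH^1$. For conservation laws and $\kappa=0$, Tanwani, Prieur and Tarbouriech gave sufficient conditions for disturbance-to-state stability (DSS) in the maximum norm. We observe that their conditions force the plant to be stable without control. For $\kappa>0$, we prove that DSS holds, uniformly in the starting time, if and only if the static loop with gain $K$ has negative spectral abscissa and $\kappa>2\omega$. Here $\omega$ is the growth rate of the principal part of the uncontrolled plant, and it may be positive. We also determine the optimal decay rate and treat the case $\kappa=0$. The growth is unavoidable: for a generic initial state in $\cH^1_0$, no locally Lipschitz input with derivative $O(e^{\beta t})$, $\beta<2\omega+a$, produces a decay rate $a>-\omega$. As an application, bounded sets of initial states are stabilized using sampled measurements coded with a finite alphabet. For conservation laws, the growth exponent of the sampling rate can be taken arbitrarily close to a lower bound valid for all controllers with prescribed sampling times.
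\end{abstract}

\section{Introduction}
A boundary controller for a hyperbolic partial differential equation (PDE) feeds the errors of its sensor into the plant, where transport does not smooth them. To keep the state continuous under discontinuous errors, it is natural to filter the measurement. Tanwani, Prieur and Tarbouriech \cite{TPT17} followed this route and bounded the maximum norm of the state under two conditions: a dissipativity condition on the static loop, and a matrix inequality which accounts for the filter. They asked whether the second condition can be relaxed, which systems satisfy their conditions, and whether nonlinear controller dynamics would do better. This article shows that the second condition can be dropped when the bandwidth of the filter grows with time, and finds the exact rate of growth that is needed.

\subsection{System Class}
The plant is the system of balance laws
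\begin{subequations}\label{eq:sys}
\begin{gather}
X_t(z,t)+\Lambda X_z(z,t)=\Sigma(z)X(z,t),\qquad X(z,0)=X^0(z),\label{eq:pde}\\
X(0,t)=HX(1,t)+Bu(t),\qquad y(t)=X(1,t)+d(t),\label{eq:bc}
\end{gather}
\end{subequations}
where $z\in[0,1]$, $t\in\R_+$, $\Lambda=\diag(\lambda_1,\dots,\lambda_n)>0$, $H\in\R^{n\times n}$, $B\in\R^{n\times m}$, $\Sigma\in\cC^1([0,1];\R^{n\times n})$, and $d\in\cL^\infty_{\rm loc}(\R_+;\R^n)$. The class in \cite{TPT17} corresponds to $\Sigma=0$. Throughout, we use coordinates in which
\begin{equation}\label{eq:normal}
\Sigma_{ij}=0\quad\text{whenever }\lambda_i=\lambda_j .
\end{equation}
Such coordinates always exist. Let $\Sigma^b$ retain only the entries of $\Sigma$ with $\lambda_i=\lambda_j$, and solve $\Psi'=\Lambda^{-1}\Sigma^b\Psi$, $\Psi(1)=I$. Then $\Psi^{-1}X$ satisfies \eqref{eq:sys} and \eqref{eq:normal} with the same output, and with $H,B$ replaced by $\Psi(0)^{-1}H,\Psi(0)^{-1}B$. In these coordinates, the \emph{principal part} of the plant is obtained by deleting $\Sigma$.

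The controller is
\begin{equation}\label{eq:cont}
\dot\eta=-\alpha(t)(\eta-y),\qquad \eta(0)=\eta^0,\qquad u=K\eta,\qquad \alpha(t)=\alpha_0e^{\kappa t},
\end{equation}
with $K\in\R^{m\times n}$, $\alpha_0>0$ and $\kappa\ge0$. For $\kappa=0$ it is the controller of \cite{TPT17}. The objective is the disturbance-to-state stability (DSS) estimate introduced there,
\begin{equation}\label{eq:dss}
\max_{z\in[0,1]}|X(z,t)|\le c\,e^{-at}M_{X^0}+\gamma\big(\|d_{[0,t]}\|_\infty\big),\qquad M_{X^0}:=\|X^0\|_{\cH^1}+|\eta^0-X^0(1)|,
\end{equation}
where $a,c>0$ and $\gamma\in\cK_\infty$. (The proof in \cite{TPT17} ends with the equivalent inequality between squares.)

\subsection{Motivation}
Feedback is needed most when the reflections described by $H$ amplify the waves. A filter of fixed bandwidth fails in this situation, because sufficiently fast oscillations hardly reach the actuator. A fixed sampling period fails for a similar reason. Filtering and sampling are both part of digital control, so one would like to know how fast the bandwidth, or the sampling rate, must increase to stabilize such a plant.

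\subsection{Literature Overview}
We refer to \cite{BC16} for boundary stabilization of hyperbolic systems, and to \cite{KK19} for input-to-state stability (ISS) of PDEs. The closest works are \cite{TPT17} and its extension to balance laws \cite{TPT18}. Both give sufficient conditions in the form of matrix inequalities.

Static feedback with measurement errors is studied in \cite{FP21}, and ISS in sup norms with boundary disturbances in \cite{KK19,BCH21}. Static feedback can handle unstable reflections, but it transmits every jump of $d$ to the state. The recent work \cite{CCAPM26} obtains ISS in $\cH^1$, also for unstable plants, by using direct feedthrough and assuming that the disturbance is smoothed by an ordinary differential equation before it enters the measurement.

For constant filters, it is known that a fast stable filter can destabilize a stable static loop \cite{TM17}. For a feedback that cancels the reflections of a heterodirectional system, \cite[Theorem~1]{MBA26} shows that all sufficiently large constant bandwidths are stabilizing if and only if the target system is stable and the open-loop principal part is strongly stable. Unstable principal parts are therefore excluded there as well. Sampled-data control of transport equations with nonlocal terms is treated in \cite{KK17}.

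Several of our tools are borrowed. The spectral arguments are classical for neutral equations \cite{Hen74,HVL93}. Unbounded gains are familiar from prescribed-time control \cite{SWHK17}, and rescaled quantizers from \cite{BL00}. Our main estimate adapts a device from the theory of the pantograph equation \cite{KM71,Ise93}, where each differentiation makes the delayed terms smaller.

\subsection{Contribution}
Let $\omega(H)$ be the growth rate of the uncontrolled principal part, defined in \eqref{eq:omega}. Our main result, Theorem~\ref{thm:main}, characterizes DSS of \eqref{eq:sys}, \eqref{eq:cont}, uniform in the starting time, for all $K$, $\alpha_0$ and $\kappa$. For $\Sigma=0$ and $\kappa>0$ it reads
\[
\text{DSS}\quad\Longleftrightarrow\quad \omega(H+BK)<0\ \text{ and }\ \kappa>2\,\omega(H).
\]
Compared with \cite[Theorem~2]{TPT17}, the dissipativity condition is weakened to a necessary one, and the matrix inequality is replaced by a choice of $\kappa$ which is always possible. Source terms are allowed, the estimate has fading memory, and its optimal rate is identified. The case $\kappa=0$ is included for completeness. Its sufficiency part follows classical lines, and the novelty lies in $\kappa>0$.

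The price is an unbounded gain. Theorem~\ref{thm:slew} shows that this price is intrinsic: for generic initial states, it bounds from below the growth of $B\dot u$ for every locally Lipschitz stabilizing input, and \eqref{eq:cont} comes arbitrarily close to that exponent. Theorem~\ref{thm:quant} gives a sampled and quantized implementation, with a matching lower bound on the number of samples when $\Sigma=0$.

\section{Refined Problem Formulation}\label{sec:prelim}
This section fixes the notation, determines the reach of the conditions in \cite{TPT17}, and states the stability notion for the time-varying controller.

\subsection{Preliminaries}
We write $\|\cdot\|_\infty$ for the sup norm, $\cH^1$ for $\cH^1((0,1);\R^n)$, and $\cH^1_0$ for the subspace of functions vanishing at both ends. Set
\[
F:=BK,\quad w:=X(0,\cdot),\quad v:=X(1,\cdot),\quad \tau_i:=1/\lambda_i,\quad \tau_-:=\min_i\tau_i,\quad\tau_+:=\max_i\tau_i .
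\]
Signals are extended by zero to $t<0$, and a dot denotes the derivative on $(0,\infty)$. A matrix-valued measure $\cP$ on $\R_+$ is identified with the convolution operator it defines, and $\widehat\cP$ is its Laplace transform. The norm
\[
N_\sigma(\cP):=\int_{\R_+}e^{-\sigma\theta}\,d|\cP|(\theta)
\]
is submultiplicative and nonincreasing in $\sigma$. It bounds the operator norm of $\cP$ for the norms $\|e^{-\sigma\cdot}f\|_{\cL^2(0,T)}$ and $\|e^{-\sigma\cdot}f\|_{\cL^\infty(0,T)}$.

Let $(\cE f)_i(t):=f_i(t-\tau_i)$ and $E(s):=\widehat\cE(s)=\diag(e^{-s\tau_i})$. For $M\in\R^{n\times n}$, define
\begin{equation}\label{eq:omega}
\omega(M):=\sup\{\re s:\det(I-E(s)M)=0\},\qquad \cR_M:=(I-\cE M)^{-1}=\sum_{j\ge0}(\cE M)^j,
\end{equation}
with $\sup\emptyset=-\infty$. The measure $\cR_M$ is carried by the set $\Gamma$ of nonnegative integer combinations of the $\tau_i$. The number $p(T)$ of points of $\Gamma$ in $[0,T]$ is at most $(1+T/\tau_-)^n$. The following lemma is of classical type, and a proof is included in Appendix~\ref{app:inv}.

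\begin{lem}\label{lem:inv}
Let $\cP$ be a square matrix measure consisting of finitely many atoms at positive times, and let $k$ be a matrix function with $N_{\sigma_0}(k)<\infty$. Suppose that $\det(I-\widehat\cP(s)-\widehat k(s))\ne0$ for $\re s>\sigma_0$. Then $I-\cP$ and $I-\cP-k$ have convolution inverses with finite norm $N_\sigma$ for every $\sigma>\sigma_0$. In particular, $N_\sigma(\cR_M)<\infty$ for $\sigma>\omega(M)$.
\end{lem}

\subsection{Scope of the Conditions for Constant Bandwidth}
The first hypothesis of \cite[Theorem~2]{TPT17} is that, for some diagonal $D>0$,
\begin{equation}\label{eq:old1}
\|D(H+F)D^{-1}\|_2\le\nu<1 .
\end{equation}
The second is that a certain $3\times3$ block matrix $\Omega$ is positive definite. Positivity of the last diagonal block of $\Omega$ means that, for some $\mu>0$,
\begin{equation}\label{eq:old2}
(e^{-\mu}-\nu^2)D^2+F^\top D^2F+H^\top D^2F+F^\top D^2H>0 .
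\end{equation}

\begin{prop}\label{prop:old}
Condition \eqref{eq:old1} implies $\omega(H+F)<0$. Conditions \eqref{eq:old1} and \eqref{eq:old2} together imply $\|DHD^{-1}\|_2<1$ and $\omega(H)<0$.
\end{prop}
\begin{proof}
If $\|DMD^{-1}\|_2\le\nu$ with $0<\nu<1$, then $\|DE(s)MD^{-1}\|_2<1$ for $\re s>\tau_+^{-1}\ln\nu$, so $\omega(M)<0$. The last three terms in \eqref{eq:old2} add up to $(H+F)^\top D^2(H+F)-H^\top D^2H$, which is at most $\nu^2D^2-H^\top D^2H$. Hence $H^\top D^2H<e^{-\mu}D^2$.
\end{proof}

Every plant covered by \cite[Theorem~2]{TPT17} is thus exponentially stable with $u=0$.

\subsection{Using a Filter with Growing Bandwidth}
An informal computation suggests what to expect from \eqref{eq:cont}. A pulse of width $\delta$ and unit $\cH^1$ norm has height of order $\delta^{1/2}$. The filter ignores it until the time $t$ at which $\alpha(t)\approx1/\delta$, and by then its height is of order $e^{(\omega(H)-\kappa/2)t}$. This points to the threshold $\kappa=2\omega(H)$. A proof has to deal with the fact that, when $\omega(H)>0$, freezing $\alpha$ at any value gives an unstable loop.

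As usual for time-varying systems, we ask for uniformity in the starting time. Starting at $t_0\ge0$ amounts to replacing $\alpha_0$ by $\alpha_0e^{\kappa t_0}$. We call $(X^0,\eta^0)\in\cH^1\times\R^n$ \emph{compatible} if $X^0(0)=HX^0(1)+F\eta^0$.

\begin{defn}\label{def:dss}
The closed loop \eqref{eq:sys}, \eqref{eq:cont} is \emph{DSS} if there exist $a,c>0$ and $\gamma\in\cK_\infty$, independent of the starting time, such that \eqref{eq:dss} holds for all compatible data, all $d\in\cL^\infty_{\rm loc}$ and all $t\ge0$.
\end{defn}

\section{Existence of Solutions}
We first describe the PDE as a map from $w$ to $v$. Let $\Phi(z,s)$ solve $\Lambda\Phi_z=(\Sigma(z)-sI)\Phi$ with $\Phi(0,s)=I$, and put $U(s):=\Phi(1,s)$. When $\Sigma=0$, we have $U=E$. The next lemma is proved in Appendix~\ref{app:plant}.

\begin{lem}\label{lem:plant}
Let $X^0\in\cH^1$ and $w\in\cH^1_{\rm loc}(\R_+;\R^n)$ satisfy $w(0)=X^0(0)$. Then \eqref{eq:pde} has a unique solution $X\in\cC^0(\R_+;\cH^1)\cap\cC^1(\R_+;\cL^2)$ with $X(0,\cdot)=w$, and $v\in\cH^1_{\rm loc}(\R_+;\R^n)$. With $C$ depending only on $\Lambda$ and $\Sigma$, the following hold.
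\begin{itemize}
\item[(a)] We have $v=\cU w+\varphi$, where $\widehat\cU=U$ and $\cU-\cE$ is an $\cL^1$ function supported in $[\tau_-,\tau_+]$. The function $\varphi$ depends only on $X^0$, and $|\varphi|\le C\|X^0\|_\infty\one_{[0,\tau_+]}$.
\item[(b)] We have $\|X(\cdot,t)\|_\infty\le C\sup_{[t-\tau_+,t]}|w|+C\|X^0\|_\infty\one_{[0,\tau_+]}(t)$.
\item[(c)] We have $\dot v=\cE\dot w+\psi+r$, where
\[
\psi_i(t):=-\lambda_i(X_i^0)'(1-\lambda_it)\one_{[0,\tau_i)}(t),\qquad |r(t)|\le C\sup_{\theta\in[t-\tau_+,t]}\|X(\cdot,\theta)\|_\infty .
\]
\end{itemize}
\end{lem}

\begin{thm}\label{thm:sol}
For compatible data and $d\in\cL^\infty_{\rm loc}$, the closed loop \eqref{eq:sys}, \eqref{eq:cont} has a unique solution with $X$ as in Lemma~\ref{lem:plant} and $\eta$ locally Lipschitz. For each $T_0$ there is a constant $C(T_0)$, independent of $\alpha_0$ and $\kappa$, such that
\begin{equation}\label{eq:finite}
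\|X(\cdot,t)\|_\infty+|\eta(t)|\le C(T_0)\big(M_{X^0}+\|d_{[0,t]}\|_\infty\big),\qquad 0\le t\le T_0 .
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:plant}(a), $X^0$ and the restriction of $w$ to $[0,j\tau_-]$ determine $v$ on $[0,(j+1)\tau_-]$, as an $\cH^1$ function. On the latter interval, \eqref{eq:cont} then determines a Lipschitz function $\eta$, and $w=Hv+F\eta$ is of class $\cH^1$. Induction on $j$ gives existence and uniqueness. The same induction gives \eqref{eq:finite}, using (a), (b) and $|\eta(t)|\le|\eta^0|+\|y_{[0,t]}\|_\infty$.
\end{proof}

The same steps solve \eqref{eq:sys} for any input with $Bu\in\cH^1_{\rm loc}$ that satisfies \eqref{eq:bc} at $t=0$. Substituting $\dot w=H\dot v+B\dot u$ in Lemma~\ref{lem:plant}(c) yields
\begin{equation}\label{eq:vdot}
\dot v=\cR_H\big(\cE B\dot u+\psi+r\big).
\end{equation}
Both the upper and the lower bounds below start from this identity.

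\section{Closed Loop and Stability Analysis}
We now state the characterization of DSS and the lower bound for arbitrary inputs, and then prove them.

\subsection{Stability Result}
Define
\[
\Delta(s):=\begin{cases}\det\big(I-U(s)(H+BK)\big)&\text{if }\kappa>0,\\[2pt]
\det\big((s+\alpha_0)(I-U(s)H)-\alpha_0U(s)BK\big)&\text{if }\kappa=0,\end{cases}
\]
and let $\ocl:=\sup\{\re s:\Delta(s)=0\}$. For $\kappa>0$, this is the spectral abscissa of the plant under the static feedback $u=KX(1,t)$. It then depends on neither $\alpha_0$ nor $\kappa$, and it equals $\omega(H+BK)$ if $\Sigma=0$. Finally, let
\[
a^*:=\min\Big\{-\ocl,\ \frac\kappa2-\omega(H)\Big\}.
\]

\begin{thm}\label{thm:main}
Let $K\in\R^{m\times n}$, $\alpha_0>0$ and $\kappa\ge0$. The closed loop \eqref{eq:sys}--\eqref{eq:cont} is DSS in the sense of Definition~\ref{def:dss} if and only if
\begin{equation}\label{eq:cond}
\ocl<0\qquad\text{and}\qquad\kappa>2\,\omega(H).
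\end{equation}
In that case, for each $a\in[0,a^*)$ there exists $c$, independent of the starting time, such that all solutions satisfy
\begin{equation}\label{eq:main}
\max_{z\in[0,1]}|X(z,t)|+|\eta(t)|\le c\,e^{-at}M_{X^0}+c\esssup_{0\le\theta\le t}e^{-a(t-\theta)}|d(\theta)|,\qquad t\ge0 .
\end{equation}
No such $c$ exists for $a>a^*$.
\end{thm}

The second condition in \eqref{eq:cond} reflects a limitation of the plant. The next result applies even to inputs chosen with full knowledge of the initial state.

\begin{thm}\label{thm:slew}
There is a dense $G_\delta$ subset $\cZ$ of $\cH^1_0$ with the following property. Let $X^0\in\cZ$, and let $Bu$ be locally Lipschitz with $Bu(0)=0$. Suppose that, for some real numbers $a>-\omega(H)$ and $\beta$, the solution of \eqref{eq:sys} satisfies
\[
\|X(\cdot,t)\|_\infty=O(e^{-at})\qquad\text{and}\qquad|B\dot u(t)|=O(e^{\beta t})\quad\text{a.e.}
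\]
Then $\beta\ge2\omega(H)+a$.
\end{thm}

\begin{rem}[Removing the matrix inequality]
Since $\|E(s)\|_2=e^{-\tau_-\re s}$ for $\re s\ge0$, we have $\omega(H)\le\tau_-^{-1}\max\{0,\ln\|H\|_2\}$. Hence, for $\Sigma=0$, condition \eqref{eq:old1} alone gives DSS for every $\alpha_0>0$ and every $\kappa>2\lambda_{\max}(\Lambda)\max\{0,\ln\|H\|_2\}$. Estimate \eqref{eq:main} also shows that the state tends to zero whenever $d$ does.
\end{rem}

\begin{rem}[Optimality among controllers]
Let $\kappa>0$ and $\max\{0,-\omega(H)\}<a<-\ocl$. If $\kappa>2(\omega(H)+a)$ and $d=0$, then \eqref{eq:main} gives $\dot u=\alpha K(v-\eta)=O(e^{(\kappa-a)t})$. Every exponent $\beta>2\omega(H)+a$ is therefore achieved by \eqref{eq:cont}.

Theorem~\ref{thm:slew} also bears on the question about nonlinear controllers in \cite{TPT17}. Consider $\dot\eta=f(\eta,y)$, $u=g(\eta)$, with $f$ locally bounded and $g$ locally Lipschitz. If $\eta$ and $y$ are bounded, so is $\dot u$. When $\omega(H)\ge0$, such a controller cannot make the states in $\cZ$ decay exponentially while keeping its own state bounded.
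\end{rem}

Sections~\ref{sec:panto} and \ref{sec:suff} establish \eqref{eq:main}. Theorem~\ref{thm:slew} is proved in Section~\ref{sec:slew}, and the converse statements of Theorem~\ref{thm:main} in Section~\ref{sec:nec}. Given $a\ge0$ and a horizon $T$, we write
\[
\|f\|_a:=\esssup_{0\le t\le T}e^{at}|f(t)| .
\]
The constants in the upper bounds depend on neither $T$ nor the solution.

\subsection{An Estimate for the Filter Equation}\label{sec:panto}
Let $\kappa>0$ and $A(t):=\int_0^t\alpha$. Introduce the operators
\[
(Lf)(t):=\int_0^t\alpha(\theta)e^{-(A(t)-A(\theta))}f(\theta)\,d\theta,\qquad \cD f:=\alpha^{-1}\dot f .
\]
If $x=A(t)-A(\theta)\ge0$, then $e^{\kappa(t-\theta)}=1+\kappa x/\alpha(\theta)\le1+\kappa x/\alpha_0$. Taking $x$ as the integration variable, we get, for every $b\ge0$,
\begin{equation}\label{eq:ell}
\int_0^t\alpha(\theta)e^{-(A(t)-A(\theta))}e^{-b\theta}d\theta\le\ell_b\,e^{-bt},\qquad \ell_b:=\int_0^\infty e^{-x}\Big(1+\frac{\kappa x}{\alpha_0}\Big)^{b/\kappa}dx<\infty .
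\end{equation}
In particular, $\|Lf\|_a\le\ell_a\|f\|_a$. The definition of $L$ and an integration by parts give
\begin{equation}\label{eq:DL}
\cD L=I-L,\qquad\text{and}\qquad \cD Lg=L\cD g\quad\text{if $g$ is locally Lipschitz and }g(0)=0 .
\end{equation}
For a measure $\cG$, the operator $\cG_j:=\alpha^{-j}\cG\alpha^j$ is convolution with $e^{-j\kappa\theta}d\cG(\theta)$. Its norm for $\|\cdot\|_a$ is thus at most $N_{j\kappa-a}(\cG)$.

\begin{lem}\label{lem:panto}
Let $\cG$ be a measure supported in $[\tau_-,\infty)$ such that $N_{\kappa-a}(\cG)$ and $N_{\kappa-a}((I-\cG)^{-1})$ are finite. There is a constant $C$, nonincreasing in $\alpha_0$, such that for all $x,f\in\cL^\infty(0,T)$,
\[
x=L\cG_1x+f\quad\Longrightarrow\quad\|x\|_a\le C\|f\|_a .
\]
\end{lem}

No smallness of $\cG$ is assumed. In the time variable $\alpha(t)/\kappa$, the filter has constant coefficients and the delays become dilations, so this is an equation of pantograph type.

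\begin{proof}
Let $g_0:=N_{\kappa-a}(\cG)$ and $g_1:=N_{\kappa-a}((I-\cG)^{-1})$. For $j\ge1$, the operators $\cG_j$ and $(I-\cG_j)^{-1}=\alpha^{-j}(I-\cG)^{-1}\alpha^j$ have norms at most $g_0e^{-(j-1)\kappa\tau_-}$ and $g_1$, respectively. We prove by downward induction on $j$ that
\begin{equation}\label{eq:ind}
x=L\cG_jx+f\quad\Longrightarrow\quad\|x\|_a\le C_j\|f\|_a .
\end{equation}
If $j$ is so large that $\ell_ag_0e^{-(j-1)\kappa\tau_-}\le1/2$, this holds with $C_j=2$.

Assume \eqref{eq:ind} for $j+1$, and let $x=L\cG_jx+f$. The function $\tilde x:=x-f=L\cG_jx$ is Lipschitz and vanishes at $0$. The same is then true of $\cG_j\tilde x$, and $\cD\cG_j\tilde x=\cG_{j+1}\cD\tilde x$. Applying $\cD$ to $\tilde x=L\cG_j\tilde x+L\cG_jf$ and using \eqref{eq:DL}, we obtain
\[
\cD\tilde x=L\cG_{j+1}\cD\tilde x+(I-L)\cG_jf .
\]
The induction hypothesis gives $\|\cD\tilde x\|_a\le C_{j+1}(1+\ell_a)g_0\|f\|_a$. On the other hand, $\cD\tilde x=(I-L)\cG_jx=\cG_jx-x+f$, so that
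\[
x=(I-\cG_j)^{-1}(f-\cD\tilde x).
\]
This proves \eqref{eq:ind} with $C_j=g_1\big(1+(1+\ell_a)g_0C_{j+1}\big)$. The parameter $\alpha_0$ enters only through $\ell_a$, so the same constants work for all larger $\alpha_0$.
\end{proof}

\subsection{Obtaining the DSS Estimate}\label{sec:suff}
Fix $a\in[0,a^*)$, write $M:=M_{X^0}$, and let
\[
W(t):=\max_{0\le\theta\le t}e^{a\theta}\|X(\cdot,\theta)\|_\infty,\qquad \sigma:=\frac\kappa2-a>\omega(H).
\]
In the first three steps $\kappa>0$, and every constant remains valid when $\alpha_0$ is increased. This gives uniformity in the starting time.

\emph{Step 1: the static loop.} Let $\eps:=v-\eta$. Then $w=(H+F)v-F\eps$, and Lemma~\ref{lem:plant}(a) gives
\[
\big(I-\cU(H+F)\big)v=\varphi-\cU F\eps .
\]
Since $-a>\ocl$, Lemma~\ref{lem:inv} with $\cP=\cE(H+F)$ and $k=(\cU-\cE)(H+F)$ shows that $(I-\cU(H+F))^{-1}$ and $\cR_{H+F}$ have finite norm $N_{-a}$. Together with Lemma~\ref{lem:plant}(b), this yields
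\begin{equation}\label{eq:static}
W(T)+\|\eta\|_a\le C\big(M+\|\eps\|_a\big).
\end{equation}

\emph{Step 2: the filter error.} Let $\xi:=y-\eta=\eps+d$, so that $\dot\eta=\alpha\xi$, and let $\cG:=\cR_H\cE F$. This measure is supported in $[\tau_-,\infty)$, and
\[
(I-\cG)^{-1}=\cR_{H+F}(I-\cE H).
\]
Because $\kappa-a>\omega(H)$ and $\kappa-a>-a$, it satisfies the hypotheses of Lemma~\ref{lem:panto}. Identity \eqref{eq:vdot} becomes
\begin{equation}\label{eq:vdot2}
\dot v=\alpha\,\cG_1\xi+\cR_H\psi+\cR_Hr .
\end{equation}
Solving $\dot\eps+\alpha\eps=\dot v-\alpha d$, we find that $\xi=L\cG_1\xi+f$, where
\[
f:=(I-L)d+e^{-A}\eps(0)+L(\alpha^{-1}\cR_H\psi)+L(\alpha^{-1}\cR_Hr).
\]
The first two terms have norm at most $C(\|d\|_a+M)$. For the third, note that $\|e^{-\sigma\cdot}\cR_H\psi\|_{\cL^2(\R_+)}\le CM$ because $\sigma>\omega(H)$, and that $e^{2\sigma\theta}=\alpha_0^{-1}\alpha(\theta)e^{-2a\theta}$. The Cauchy--Schwarz inequality and \eqref{eq:ell} give
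\begin{equation}\label{eq:CS}
|L(\alpha^{-1}\cR_H\psi)(t)|\le CM\Big(\int_0^te^{-2(A(t)-A(\theta))}e^{2\sigma\theta}d\theta\Big)^{1/2}\le CM\Big(\frac{\ell_{2a}}{\alpha_0}\Big)^{1/2}e^{-at}.
\end{equation}
For the fourth, Lemma~\ref{lem:plant}(c) gives
\begin{equation}\label{eq:rem}
\|\alpha^{-1}\cR_Hr\|_a\le\alpha_0^{-1}N_{\kappa-a}(\cR_H)\esssup_{t\le T}e^{(a-\kappa)t}|r(t)|\le C\max_{t\le T}e^{-\kappa t}W(t).
\end{equation}
Lemma~\ref{lem:panto} now bounds $\|\xi\|_a$, and hence $\|\eps\|_a$. By \eqref{eq:static},
\[
W(T)+\|\eta\|_a\le C_0\Big(M+\|d\|_a+\max_{t\le T}e^{-\kappa t}W(t)\Big).
\]

\emph{Step 3: the source term.} Choose $T_0\ge0$ with $C_0e^{-\kappa T_0}\le1/2$. Then
\[
C_0\max_{t\le T}e^{-\kappa t}W(t)\le C_0W(\min\{T,T_0\})+\tfrac12W(T),
\]
and $W(\min\{T,T_0\})\le C(M+\|d\|_a)$ by \eqref{eq:finite}. Therefore $W(T)+\|\eta\|_a\le c\,(M+\|d\|_a)$. As $T$ is arbitrary, \eqref{eq:main} follows.

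\emph{Step 4: the case $\kappa=0$.} Take $b>a$ and $g(t):=e^{-bt}$. The closed loop satisfies
\[
v=\cU(Hv+F\eta)+\varphi,\qquad \eta=g*\big(\alpha_0v+(b-\alpha_0)\eta\big)+g\eta^0+\alpha_0\,g*d .
\]
This is a convolution equation for $(v,\eta)$ of the form covered by Lemma~\ref{lem:inv}. Its determinant is $(s+b)^{-n}\Delta(s)$, and its forcing term has norm at most $C(M+\|d\|_a)$. Applying the lemma with $\max\{\ocl,-b\}<\sigma_0<-a$ bounds $\|v\|_a+\|\eta\|_a$. Lemma~\ref{lem:plant}(b) then gives \eqref{eq:main}.

\subsection{A Lower Bound for Arbitrary Inputs}\label{sec:slew}
We first show that pulses of any width are amplified at almost the rate $\omega(H)$. Some care is needed because the points of $\Gamma$ may be very close to each other, so that the echoes of a pulse may cancel.

\begin{lem}\label{lem:pulse}
Let $\sigma<\omega(H)$. There is a sequence $T_j\to\infty$ such that, for every $j$ and every $\delta\in(0,1]$, some $\phi\in\cH^1(\R;\R^n)$ supported in a subinterval of $[0,\tau_-]$ of length at most $\delta$ satisfies
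\[
\|\phi\|_{\cH^1(\R)}\le\delta^{-1/2},\qquad|(\cR_H\phi)(T_j)|\ge e^{\sigma T_j}.
\]
\end{lem}
\begin{proof}
Choose $s_0$ and $\sigma'$ with $\det(I-E(s_0)H)=0$ and $\sigma<\sigma'<\re s_0$. Some coordinate vector lies outside the range of $I-E(s_0)H$. Multiplying it by a suitable scalar function gives a real $\phi^0\in\cC_c^\infty((0,\tau_-);\R^n)$ with $\widehat{\phi^0}(s_0)$ outside that range. If $V:=\cR_H\phi^0$ were $O(e^{\sigma't})$, the Laplace transform of $V=\cE HV+\phi^0$ at $s_0$ would contradict this choice. So $|V(T_j)|\ge e^{\sigma'T_j}$ along a sequence $T_j\to\infty$.

Let $(\chi_l)$ be the partition of unity by hat functions with supports of length $\delta$. Then $\|\chi_l\phi^0\|_{\cH^1(\R)}\le C\delta^{-1/2}$, with $C$ depending only on $\phi^0$. The vector $V(T_j)$ involves at most $p(T_j)$ values of $\phi^0$, so at most $2p(T_j)$ of the pieces $\chi_l\phi^0$ contribute to it. For one of them, $\phi:=C^{-1}\chi_l\phi^0$ satisfies
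\[
|(\cR_H\phi)(T_j)|\ge\frac{e^{\sigma'T_j}}{2Cp(T_j)} .
\]
The right-hand side does not depend on $\delta$, and it exceeds $e^{\sigma T_j}$ once finitely many $T_j$ are discarded.
\end{proof}

We associate with $X^0\in\cH^1_0$ the signal
\begin{equation}\label{eq:phi}
\phi_i(t):=X^0_i(1-\lambda_it)\one_{[0,\tau_i]}(t).
\end{equation}
Then $\dot\phi=\psi$, the $\cH^1$ norms of $X^0$ and $\phi$ are equivalent, and every pulse in Lemma~\ref{lem:pulse} arises in this way.

\begin{proof}[Proof of Theorem~\ref{thm:slew}]
We may assume that $\omega:=\omega(H)$ is finite. If the conclusion fails for some solution, we can decrease $a$ and increase $\beta$ so that both are rational and
\[
-a<\omega<\beta<2\omega+a .
\]
By Baire's theorem, it suffices to exclude each such pair on a dense $G_\delta$ set.

Let $V:=\cR_H\phi$, with $\phi$ as in \eqref{eq:phi}, and suppose that an input with the stated bounds exists. Then $r=O(e^{-at})=O(e^{\beta t})$. Since $N_\beta(\cR_H)<\infty$, identity \eqref{eq:vdot} gives $\dot v-\dot V=O(e^{\beta t})$. As $v=O(e^{-at})$, it follows that
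\begin{equation}\label{eq:mod}
\sup_{0\le t-1\le t'\le t}\ \frac{|V(t)-V(t')|}{e^{-at}+(t-t')e^{\beta t}}<\infty .
\end{equation}
This condition no longer involves $u$. It says that a family of bounded linear maps on $\cH^1_0$ is bounded at the point $X^0$. By the Banach--Steinhaus theorem, either \eqref{eq:mod} fails on a dense $G_\delta$ set, or its left-hand side is at most $C\|\phi\|_{\cH^1(\R)}$ for all $X^0$. It remains to rule out the second case.

Pick $\sigma$ with $(\beta-a)/2<\sigma<\omega$, and take $\phi$ from Lemma~\ref{lem:pulse} with $T=T_j$ and $\delta=e^{-(a+\beta)T}$. On $[0,T]$, the function $V$ vanishes outside a set of measure at most $p(T)\delta$. For large $j$ we have $2p(T)\delta\le1$, and there is $t'\in[T-2p(T)\delta,T]$ with $V(t')=0$. In the second case we would get
\[
e^{\sigma T}\le C\delta^{-1/2}\big(e^{-aT}+2p(T)\delta e^{\beta T}\big)=C\big(1+2p(T)\big)e^{(\beta-a)T/2},
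\]
which is false for large $j$.
\end{proof}

\begin{rem}[The maximum norm cannot be replaced by the $\cH^1$ norm]\label{rem:H1}
Let $\Sigma=0$ and $0<\sigma<\omega(H)$, and consider any causal controller that responds to $y=0$ with $u=0$. Take $T=T_j$ and $\phi$ from Lemma~\ref{lem:pulse}, the initial state associated with $\delta^{1/2}\phi$, and $d=-\delta^{1/2}\cR_H\phi$. Then $y=0$, $u=0$ and $v=-d$. Since $|\phi|\le1$, we have $\|d_{[0,T]}\|_\infty\to0$ as $\delta\to0$, while $\|X^0\|_{\cH^1}$ is bounded independently of $\delta$ and $j$. As above, $|v|$ rises from $0$ to at least $\delta^{1/2}e^{\sigma T}$ within a time $2p(T)\delta$. For small $\delta$, the Cauchy--Schwarz inequality gives
\[
\frac{e^{\sigma T}}{\sqrt{2p(T)}}\le\|\dot v\|_{\cL^2(T-\tau_-,T)}\le C\|X(\cdot,T-\tau_-)\|_{\cH^1}.
\]
Thus ISS in $\cH^1$ is impossible for these plants, and a Lyapunov function equivalent to the squared $\cH^1$ norm, as in \cite{TPT17}, cannot yield Theorem~\ref{thm:main}.
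\end{rem}

\subsection{Necessity of the Conditions}\label{sec:nec}
Suppose that the closed loop is DSS with rate $a>0$.

Take $X^0\in\cZ$, $\eta^0=0$ and $d=0$. Then $Bu=w-Hv=O(e^{-at})$, and so $B\dot u=\alpha(Fv-Bu)=O(e^{(\kappa-a)t})$. By Theorem~\ref{thm:slew}, either $a\le-\omega(H)$ or $\kappa-a\ge2\omega(H)+a$. In both cases,
\begin{equation}\label{eq:nec1}
a\le\frac\kappa2-\omega(H).
\end{equation}

Next, let $\Delta(s_0)=0$, and consider functions of the form
\begin{equation}\label{eq:mode}
X(z,t)=e^{s_0t}\Phi(z,s_0)(Hv_0+F\eta_0),\qquad\eta(t)=e^{s_0t}\eta_0 .
\end{equation}
The estimates will be applied to their real and imaginary parts.

If $\kappa>0$, choose $\eta_0=v_0\ne0$ with $v_0=U(s_0)(H+F)v_0$. Then \eqref{eq:mode} solves the closed loop with $d(t)=\alpha(t)^{-1}s_0e^{s_0t}v_0$. Replace $\alpha_0$ by $\alpha_0e^{\kappa t_0}$ and let $t_0\to\infty$ with $t$ fixed. The disturbance tends to zero on $[0,t]$, and \eqref{eq:dss} gives $e^{t\re s_0}\le Ce^{-at}$ with $C$ independent of $t$. Hence $\ocl\le-a$.

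If $\kappa=0$, there is $(v_0,\eta_0)\ne0$ with $v_0=U(s_0)(Hv_0+F\eta_0)$ and $(s_0+\alpha_0)\eta_0=\alpha_0v_0$. Then \eqref{eq:mode} solves the closed loop with $d=0$, and $v_0\ne0$ unless $s_0=-\alpha_0$. So \eqref{eq:dss} implies $\ocl\le-\min\{a,\alpha_0\}$. Estimate \eqref{eq:main}, which also bounds $\eta$, implies $\ocl\le-a$.

With \eqref{eq:nec1}, this shows that DSS implies \eqref{eq:cond}, and that \eqref{eq:main} with $a>0$ implies $a\le a^*$. The proof of Theorem~\ref{thm:main} is complete.

\section{Sampled and Quantized Control}
We now let the controller receive only finitely many symbols in each bounded time interval. The errors due to sampling and to quantization are both treated as a disturbance $d$.

\subsection{Description of the Sampler and the Quantizer}
Let $q:\R^n\to\R^n$ take finitely many values and satisfy
\[
|q(x)-x|\le\Delta_q\quad\text{for }|x|\le M_q .
\]
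For $\kappa>0$ and $h\in(0,1]$, define the sampling times by $A(t_k)=kh$, that is, $t_k=\kappa^{-1}\ln(1+\kappa kh/\alpha_0)$. There are $O(e^{\kappa T})$ of them in $[0,T]$. Given $a_0\ge0$, the filter \eqref{eq:cont} is driven by
\begin{equation}\label{eq:yq}
y(t)=e^{-a_0t_k}\,q\big(e^{a_0t_k}X(1,t_k)\big),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The choice $a_0=0$ gives a static quantizer, as in \cite{TPT17}, and $a_0>0$ gives a zooming one in the spirit of \cite{BL00}. The construction in the proof of Theorem~\ref{thm:sol} provides a unique solution for compatible data.

\subsection{Stability Result with Sampled and Quantized Control}
\begin{thm}\label{thm:quant}
\begin{itemize}
\item[(i)] Let $\kappa>0$ and $0\le a_0\le a<a^*$. There exist $h_0,c_1>0$ such that, if $h\le h_0$ and the compatible data satisfy $c_1(M_{X^0}+\Delta_q)\le M_q$, then the argument of $q$ in \eqref{eq:yq} always has norm at most $M_q$, and
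\begin{equation}\label{eq:quant}
\max_{z\in[0,1]}|X(z,t)|\le c_1\big(e^{-at}M_{X^0}+e^{-a_0t}\Delta_q\big),\qquad t\ge0 .
\end{equation}
\item[(ii)] Let $\Sigma=0$ and $a>-\omega(H)$. Take any prescribed sampling times, of which $S(T)<\infty$ lie in $[0,T]$. Consider any controller for which $u(t)$ is a function of $t$ and of the exact samples $X(1,t_k)$, $t_k\le t$, with solutions defined pointwise along characteristics. If $\sup_z|X(z,t)|\le ce^{-at}$ for all $t\ge0$ and all $X^0$ in a ball of $\cH^1_0$ centered at $0$, then
\[
\limsup_{T\to\infty}\frac{\ln S(T)}T\ge2\big(\omega(H)+a\big).
\]
\end{itemize}
\end{thm}

For $\Sigma=0$ and $\max\{0,-\omega(H)\}<a<-\omega(H+BK)$, item (i) with $a_0=a$ applies to every $\kappa>2(\omega(H)+a)$. In this range, $2(\omega(H)+a)$ is therefore the infimum of the sampling exponents that allow the decay rate $a$.

\begin{proof}
(i) On $[t_k,t_{k+1})$, write $d:=y-v=d_s+d_q$, with $d_s(t):=v(t_k)-v(t)$ and $d_q(t):=y(t)-v(t_k)$. Fix a horizon $T$ and let $M:=M_{X^0}$. By \eqref{eq:main}, \eqref{eq:vdot2} and \eqref{eq:rem},
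\[
\|\alpha^{-1}(\dot v-\cR_H\psi)\|_a\le C(M+\|d\|_a).
\]
The integral of $\alpha$ over $[t_k,t_{k+1}]$ is $h$, and $t_{k+1}-t_k\le1/\alpha_0$. Integrating $\dot v$ from $t_k$ to $t$, and treating $\cR_H\psi$ by the Cauchy--Schwarz inequality as in \eqref{eq:CS}, we obtain
\[
\|d_s\|_a\le C'h\,(M+\|d\|_a)+C'\sqrt h\,M ,
\]
with $C'$ independent of $h$ and $T$. For $h\le h_0:=\min\{1,1/(2C')\}$, this gives $\|d\|_a\le CM+2\|d_q\|_a$. Then \eqref{eq:main} yields
\[
\|X(\cdot,T)\|_\infty\le Ce^{-aT}\big(M+\|d_q\|_a\big).
\]
Suppose that the quantizer is within range at all sampling times $t_k<T$. Then $|d_q(t)|\le e^{a_0/\alpha_0}e^{-a_0t}\Delta_q$ for $t<T$. Since $a_0\le a$, we obtain \eqref{eq:quant} at time $T$, with $c_1$ independent of $T$. In particular, $e^{a_0T}|v(T)|\le c_1(M+\Delta_q)\le M_q$. Taking $T=t_k$ for $k=0,1,\dots$ shows by induction that the quantizer is always within range, and \eqref{eq:quant} follows for all times.

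(ii) Suppose that $S(T)=O(e^{\kappa'T})$ with $0<\kappa'<2(\omega(H)+a)$, and pick $\sigma$ with $\kappa'/2-a<\sigma<\omega(H)$. Let $T=T_j$ be given by Lemma~\ref{lem:pulse}, and set $T':=T+\tau_-$. There are at most $S(T')p(T')$ numbers $t_k-\theta$ with $t_k\le T'$ and $\theta\in\Gamma\cap[0,T']$. They all avoid some open interval $J\subset(0,\tau_-)$ of length
\[
\delta:=\frac{\min\{1,\tau_-\}}{1+S(T')p(T')} .
\]
Take the pulse $\phi$ of Lemma~\ref{lem:pulse} for this $\delta$, and choose $|\theta_0|\le\tau_-$ such that $\phi(\cdot-\theta_0)$ vanishes outside $J$. For a small fixed $c_0>0$, the initial state associated with $\tilde\phi:=c_0\delta^{1/2}\phi(\cdot-\theta_0)$ lies in the given ball.

The uncontrolled output $\cR_H\tilde\phi$ vanishes at every $t_k\le T'$. By induction over the samples, the controller produces the same input on $[0,T']$ for this initial state as for $X^0=0$. The two outputs then differ by $\cR_H\tilde\phi$ on $[0,T']$. At time $T+\theta_0$, this gives
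\[
c_0\delta^{1/2}e^{\sigma T}\le2c\,e^{-a(T+\theta_0)} .
\]
Since $\delta^{-1}\le Cp(T')e^{\kappa'T}$, letting $j\to\infty$ yields $\sigma\le\kappa'/2-a$, a contradiction.
\end{proof}

\subsection{Example}
Consider the example of \cite{TPT17}, in which $\Sigma=0$, $B=I$ and
\[
\Lambda=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad H=\begin{bmatrix}0.25&-1\\0&1.25\end{bmatrix},\qquad K=\begin{bmatrix}0&0.5\\-0.25&-0.5\end{bmatrix}.
\]
With $x=e^{-s/2}$, we have $E(s)=\diag(x^2,x)$ and
\[
\det(I-EH)=\Big(1-\frac{x^2}4\Big)\Big(1-\frac{5x}4\Big),\qquad 16\det\big(I-E(H+BK)\big)=x^3-4x^2-12x+16 .
\]
Hence $\omega(H)=2\ln(5/4)$. The cubic changes sign on each of the intervals $(-3,-2)$, $(1.058,1.059)$ and $(5,6)$. Its root $x_0$ in the second interval gives $\omega(H+BK)=-2\ln x_0\approx-0.114$. By Theorem~\ref{thm:main}, for every $\alpha_0>0$, the closed loop is DSS if and only if
\[
\kappa>4\ln(5/4)\approx0.893 .
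\]
For $\kappa\ge1.13$, the rate $a^*$ equals that of the static loop.

In particular, no constant bandwidth gives DSS here. The example is presented in \cite{TPT17} as satisfying the hypotheses of their Theorem~2, but Proposition~\ref{prop:old} rules this out, because $H$ has the eigenvalue $1.25$.

\section{Conclusions}
For linear balance laws with constant positive speeds, we characterized DSS under a first-order filter whose bandwidth is constant or grows exponentially. Every gain whose static loop has negative spectral abscissa yields DSS, with $\cH^1$ solutions, once the growth rate of the bandwidth is positive and exceeds twice the growth rate of the uncontrolled principal part. The same factor two governs the derivative of any locally Lipschitz stabilizing input and, for conservation laws, the number of prescribed samples.

We make no claim of robustness to delays in the loop, and Remark~\ref{rem:H1} shows that the $\cH^1$ norm may grow. This growth is an obstacle to treating quasilinear systems. Plants that admit no stabilizing static gain, and event-triggered sampling, are left for further study.

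\appendix
\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
The function $f(s):=\det(I-\widehat\cP(s))$ has the form $1+\sum_lc_le^{-s\theta_l}$, with finitely many $\theta_l>0$. Fix $\sigma>\sigma_1>\sigma_0$.

\emph{Step 1: $f$ has no zeros in $\re s>\sigma_0$.} By Dirichlet's approximation theorem, there are real numbers $b_j\to\infty$ such that $e^{-ib_j\theta}\to1$ for each atom $\theta$ of $\cP$. By the Riemann--Lebesgue lemma, the zero-free functions $\det(I-\widehat\cP-\widehat k)(s+ib_j)$ converge to $f(s)$ locally uniformly in $\re s>\sigma_0$. Since $f\not\equiv0$, Hurwitz's theorem gives the claim.

\emph{Step 2: $|f|$ is bounded away from zero on $\re s\ge\sigma_1$.} Suppose that $f(s_j)\to0$ with $\re s_j\ge\sigma_1$. The real parts are bounded, because $f\to1$ as $\re s\to\infty$. Along a subsequence, $\re s_j\to\sigma_2\ge\sigma_1$, and $f(\cdot+i\im s_j)$ converges locally uniformly to an exponential polynomial with constant term $1$. This limit vanishes at $\sigma_2$, which contradicts Step~1 and Hurwitz's theorem.

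\emph{Step 3: the inverse of $I-\cP$.} Write $\sum_{j\ge0}\cP^j=\sum_\theta R_\theta\delta_\theta$, with distinct $\theta$. For large $b$, the Laplace transform of this series converges absolutely on $\re s=b$, and so
\[
R_\theta=\lim_{Y\to\infty}\frac1{2iY}\int_{b-iY}^{b+iY}(I-\widehat\cP(s))^{-1}e^{s\theta}\,ds .
\]
By Step~2, $(I-\widehat\cP)^{-1}$ is holomorphic and bounded on $\re s\ge\sigma_1$. Moving the segment to $\re s=\sigma_1$ changes the mean by $O(1/Y)$, whence $\|R_\theta\|_2\le Ce^{\sigma_1\theta}$. The number of atoms in $[0,T]$ grows polynomially in $T$. Thus $N_\sigma((I-\cP)^{-1})<\infty$.

\emph{Step 4: the inverse of $I-\cP-k$.} The Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS90} states that, if a square matrix function $g\in\cL^1(\R_+)$ satisfies $\det(I-\widehat g(s))\ne0$ for $\re s\ge0$, then $I-g$ has a convolution inverse $I+\tilde g$ with $\tilde g\in\cL^1(\R_+)$. Let $k_1:=(I-\cP)^{-1}k$, and apply this theorem to $g(t)=e^{-\sigma t}k_1(t)$. The conclusion follows from $I-\cP-k=(I-\cP)(I-k_1)$. \qed

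\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}
\emph{Step 1: regularity.} This step is standard, see also \cite[Appendix~A]{BC16}. For $\cC^1$ data that are compatible to first order at $(0,0)$, the method of characteristics gives a $\cC^1$ solution, and $X_t$ solves the same equation along characteristics. The $\cL^2$ energy estimate for $X$ and $X_t$ bounds $X$ in $\cC^0([0,T];\cH^1)\cap\cC^1([0,T];\cL^2)$, and $v$ in $\cH^1(0,T)$, by the $\cH^1$ norms of the data. Such data are dense among the $\cH^1$ data with $w(0)=X^0(0)$. This gives existence, and uniqueness follows from the energy estimate. The approximating solutions converge uniformly, so it suffices to prove (a)--(c) for $\cC^1$ solutions.

\emph{Step 2: items (a) and (b).} Let $\cE_z$ delay the $i$-th component by $z\tau_i$, and set $(\varphi_z)_i(t):=X_i^0(z-\lambda_it)\one_{[0,z\tau_i)}(t)$. Integration along characteristics gives
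\begin{equation}\label{eq:volt}
X(z,\cdot)=\cE_zw+\varphi_z+\int_0^z\cE_{z-\zeta}\Lambda^{-1}\Sigma(\zeta)X(\zeta,\cdot)\,d\zeta .
\end{equation}
We solve this Volterra equation in $z$ by successive substitution. The $j$-th term is bounded by $C^j/j!$ times the size of the data. In each term, $w$ is delayed by an amount in $[z\tau_-,z\tau_+]$, and the contribution of $X^0$ vanishes for $t>z\tau_+$. This proves (b), and shows that $v=\cU w+\varphi$ with $\varphi$ as stated and
\[
\cU=\cE+\sum_{j\ge1}\int_{0<\zeta_1<\dots<\zeta_j<1}\cE_{1-\zeta_j}\Lambda^{-1}\Sigma(\zeta_j)\cdots\cE_{\zeta_2-\zeta_1}\Lambda^{-1}\Sigma(\zeta_1)\cE_{\zeta_1}\,d\zeta .
\]
The Laplace transform of this series is the corresponding series for $\Phi(1,s)$. Each entry of the $j$-th term is a finite sum of images of bounded densities on the simplex under maps
\[
\zeta\mapsto\tau_{i_0}\zeta_1+\tau_{i_1}(\zeta_2-\zeta_1)+\dots+\tau_{i_j}(1-\zeta_j).
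\]
The density contains the factor $\Sigma_{i_1i_0}(\zeta_1)$, so by \eqref{eq:normal} it vanishes unless $\tau_{i_0}\ne\tau_{i_1}$. In that case the map is affine and nonconstant, and the image measure is absolutely continuous. Hence $\cU-\cE\in\cL^1$.

\emph{Step 3: item (c).} Let $\zeta_0(t):=\max\{0,1-\lambda_it\}$. At $z=1$, the $i$-th component of \eqref{eq:volt} reads
\[
v_i(t)=(\cE w+\varphi_1)_i(t)+\tau_i\sum_{j:\,\tau_j\ne\tau_i}\int_{\zeta_0(t)}^1\Sigma_{ij}(\zeta)X_j\big(\zeta,t-\tau_i(1-\zeta)\big)\,d\zeta .
\]
The first term is continuous on $\R_+$ by compatibility, and its derivative is $(\cE\dot w+\psi)_i$. Let $r_i$ be the derivative of the second term. The moving endpoint contributes only when $t<\tau_i$, and then by at most $C\|X^0\|_\infty$. In the remaining integrals we use \eqref{eq:pde} in the form
\[
(\tau_i-\tau_j)\,\partial_tX_j=\frac d{d\zeta}\Big[X_j\big(\zeta,t-\tau_i(1-\zeta)\big)\Big]-\tau_j(\Sigma X)_j ,
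\]
and integrate by parts in $\zeta$. The result involves only $\Sigma$, $\Sigma'$ and values of $X$ at times in $[t-\tau_+,t]$, which gives the bound on $r$. \qed

\begin{thebibliography}{99}
\bibitem{BC16} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BCH21} G.~Bastin, J.-M.~Coron, and A.~Hayat. Input-to-state stability in sup norms for hyperbolic systems with boundary disturbances. \emph{Nonlinear Analysis}, 208:112300, 2021.
\bibitem{BL00} R.~W.~Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control}, 45:1279--1289, 2000.
\bibitem{CCAPM26} F.~V.~de Carvalho, D.~Coutinho, G.~de Andrade, C.~Prieur, and M.~Maghenem. $H_1$-ISS analysis and boundary control design for coupled linear ODEs and hyperbolic PDEs. arXiv:2607.22881, 2026.
\bibitem{FP21} F.~Ferrante and C.~Prieur. Boundary control design for conservation laws in the presence of measurement disturbances. \emph{Math. Control Signals Systems}, 33, 2021.
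\bibitem{GLS90} G.~Gripenberg, S.-O.~Londen, and O.~Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{HVL93} J.~K.~Hale and S.~M.~Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{Hen74} D.~Henry. Linear autonomous neutral functional differential equations. \emph{J. Differential Equations}, 15:106--128, 1974.
\bibitem{Ise93} A.~Iserles. On the generalized pantograph functional-differential equation. \emph{European J. Appl. Math.}, 4:1--38, 1993.
\bibitem{KK17} I.~Karafyllis and M.~Krstic. Sampled-data boundary feedback control of 1-D hyperbolic PDEs with non-local terms. arXiv:1702.08661, 2017.
\bibitem{KK19} I.~Karafyllis and M.~Krstic. \emph{Input-to-State Stability for PDEs}. Springer, 2019.
\bibitem{KM71} T.~Kato and J.~B.~McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. \emph{Bull. Amer. Math. Soc.}, 77:891--937, 1971.
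\bibitem{MBA26} W.~Michiels, F.~Bribiesca-Argomedo, and J.~Auriol. On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves. arXiv:2603.20877, 2026.
\bibitem{SWHK17} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica}, 83:243--251, 2017.
\bibitem{TM17} Y.~Tang and G.~Mazanti. Stability analysis of coupled linear ODE-hyperbolic PDE systems with two time scales. \emph{Automatica}, 85:386--396, 2017.
\bibitem{TPT17} A.~Tanwani, C.~Prieur, and S.~Tarbouriech. Disturbance-to-state stabilization and quantized control for linear hyperbolic systems. arXiv:1703.00302, 2017.
\bibitem{TPT18} A.~Tanwani, C.~Prieur, and S.~Tarbouriech. Stabilization of linear hyperbolic systems of balance laws with measurement errors. In \emph{Control Subject to Computational and Communication Constraints}. Springer, 2018.
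\end{thebibliography}

\end{document}
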